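# A SHORT PROOF OF YE'S OPTIMALITY CONDITIONS FOR SMOOTH PROBLEMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Ye states that a local solution of a continuously differentiable problem with complementarity constraints is strongly stationary if two complementary pieces of the problem are calm and a partial linear independence condition holds. The theorem also gives three equivalent forms of stationarity and, under convexity assumptions, a converse on the pieces through the point. We prove all of it from the definitions, after correcting one sign in the printed third form. No multiplier rule, theorem of the alternative, or normal cone calculus is invoked. The multipliers solve a single least squares problem on a box, and adding the two calmness inequalities shows that its residual is zero.

**Key words.** complementarity constraints, strong stationarity, calmness, exact penalty, proximal normal cones

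**AMS subject classifications.** 90C30, 90C33, 90C46

## 1. Introduction

This note gives a short, self-contained proof of the main theorem of Ye [11, Theorem 3.2]. The theorem concerns the problem

$$
\begin{array}{lll}
\text{(OPCC)} & \min & f(z)\\
& \text{s.t.} & \langle u,\psi(z)\rangle=0,\quad u\ge 0,\quad \psi(z)\le 0,\\
& & h(z)=0,\quad g(z)\le 0,
\end{array}
$$

in the variable $z=(x,y,u)\in R^{n+m+q}$. The maps $f,\psi,h,g$ are continuously differentiable, with values in $R$, $R^q$, $R^l$, $R^d$, respectively. (The map $h$ is called $L$ in [11].)

Deciding for each $i$ which of $u_i$ and $\psi_i$ must vanish produces an ordinary nonlinear program, called a *piece*. Ye assumes that two complementary pieces are calm at a local solution. She also assumes that no linear relation among the active gradients involves a pair with $u_i=\psi_i=0$. Her conclusion is the condition now known as strong stationarity [10], which is the Karush–Kuhn–Tucker (KKT) condition of the relaxed problem in [8].

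The proofs of such results known to us start from an existence theorem for multipliers. Ye applies the nonsmooth multiplier rule for calm programs (see [3]) to both pieces and subtracts the two resulting equations. The subtraction is short, and most of the work lies in the rule. Pang and Fukushima [9], Flegel and Kanzow [6], and Benko and Gfrerer [1] work with tangent cones and their polars, so they depend on Farkas' lemma. Among the elementary treatments, Flegel and Kanzow [5] start from the Fritz John theorem and use other constraint qualifications. Harder [7], whose goal is M-stationarity, applies Farkas' lemma to every piece through the point and then combines the multipliers.

Here no multipliers are constructed for the pieces. We impose all the desired signs at the outset and minimize the norm of the residual $r$ of the KKT equation over a box. Let $\Phi$ be the linearized $\ell_1$ penalty function of the relaxed problem. The proof of necessity is then the chain

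$$
-\|r\|^2=\Phi(r)=\Phi(r_1)+\Phi(r_2)\ge 0. \tag{1.1}
$$

The first equality comes from minimality, the splitting $r=r_1+r_2$ from the independence condition, and the inequality from calmness. Beyond differentiation, we use only two facts: a continuous function attains its minimum on a compact box, and $(V\cap W)^\perp=V^\perp+W^\perp$ for subspaces of a Euclidean space. In particular, we do not need the closedness of finitely generated cones, which is the substantive step in Farkas' lemma. One direct computation also replaces Propositions 2.4–2.8 of [11].

The individual devices are classical. Calmness is due to Clarke [3], and Burke [2] develops multiplier theory from its equivalence with exact penalization. That a shortest generalized gradient gives a direction of descent is familiar from minimax theory [4]. Writing a linearized feasible direction as a sum of directions belonging to pieces is an idea from [6, 9]; see also [1]. What we add is the observation that the penalty $\Phi$ is additive under a suitable splitting of *every* direction, feasible or not. This lets (1.1) deliver the existence and the signs of the multipliers together. The argument for sufficiency is the usual one.

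Our statement differs from the printed one in one sign in condition (c). With the printed sign the equivalence is false, as Remark 3.1 shows.

Section 2 gives the definitions and identifies the proximal normals. Section 3 states and proves the theorem.

## 2. Preliminaries

Norms are Euclidean, and inequalities between vectors are componentwise. The graph of the normal cone map $N_{R^q_+}$ is

$$
\Gamma=\{(u,w)\in R^{2q}: u\ge0,\ w\le0,\ \langle u,w\rangle=0\}.
$$

**Definition 2.1.** A vector $\nu$ is a *proximal normal* to a set $C$ at $\bar c\in C$ if there is $\rho>0$ with $\langle\nu,c-\bar c\rangle\le\rho\|c-\bar c\|^2$ for all $c\in C$. The *proximal coderivative* $D^*_\pi N_{R^q_+}(\bar u,\bar w)(\eta)$ is the set of $\gamma$ for which $(\gamma,-\eta)$ is a proximal normal to $\Gamma$ at $(\bar u,\bar w)$.

A point $(\bar u,\bar w)\in\Gamma$ partitions $\{1,\dots,q\}$ into

$$
L=\{i:\bar u_i>0\},\qquad I_+=\{i:\bar w_i<0\},\qquad I_0=\{i:\bar u_i=\bar w_i=0\}.
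$$

**Proposition 2.2.** *For $(\bar u,\bar w)\in\Gamma$ and $\gamma,\eta\in R^q$, the following are equivalent.*

(i) *The vectors $\gamma,\eta$ satisfy*

$$
\eta_{I_0}\le0,\quad \eta_{I_+}=0,\quad \gamma_L=0,\quad \gamma_{I_0}\le0. \tag{2.1}
$$

(ii) $\gamma\in D^*_\pi N_{R^q_+}(\bar u,\bar w)(\eta)$.

(iii) *There are $\alpha,\beta\in R^{2q}_+$ with*

$$
\sum_{i=1}^q\bar u_i(\alpha_i+\beta_i)-\sum_{i=1}^q\bar w_i(\alpha_{q+i}+\beta_{q+i})=0, \tag{2.2}
$$

$$
\gamma_i=-\alpha_i-\bar w_i\beta_i,\qquad \eta_i=-\alpha_{q+i}+\bar u_i\beta_{q+i}\qquad(1\le i\le q). \tag{2.3}
$$

*Proof.* Assume (i). Then $\langle\gamma,\bar u\rangle=\langle\eta,\bar w\rangle=0$, and for large $\rho$ we have $\gamma\le-\rho\bar w$ and $\eta\le\rho\bar u$. Hence, for $(u,w)\in\Gamma$,

$$
\langle\gamma,u-\bar u\rangle-\langle\eta,w-\bar w\rangle
\le-\rho\langle\bar w,u\rangle-\rho\langle\bar u,w\rangle
=\rho\langle u-\bar u,w-\bar w\rangle.
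$$

The right side is at most $\rho\|(u-\bar u,w-\bar w)\|^2$, so (ii) holds.

Assume (ii). If $(\bar u,\bar w)+te\in\Gamma$ for all small $t>0$, then Definition 2.1 gives $\langle(\gamma,-\eta),e\rangle\le0$. Without leaving $\Gamma$, we can move $u_i$ either way for $i\in L$, move $w_i$ either way for $i\in I_+$, and either raise $u_i$ or lower $w_i$ for $i\in I_0$. These moves give (i).

Finally, (2.2) is a sum of nonnegative terms. It therefore says exactly that $\alpha_i=\beta_i=0$ for $i\in L$ and $\alpha_{q+i}=\beta_{q+i}=0$ for $i\in I_+$. As the other variables range over $R_+$, the pair $(\gamma_i,\eta_i)$ in (2.3) ranges over $\{0\}\times R$ for $i\in L$, over $R\times\{0\}$ for $i\in I_+$, and over $(-\infty,0]^2$ for $i\in I_0$. Thus (iii) is equivalent to (i). $\square$

**Definition 2.3** (see [3] and [11, Definition 2.9]). The problem of minimizing $f$ subject to $G(z)\le0$, $H(z)=0$ is *calm* at a local solution $\bar z$ if there are $\epsilon,M>0$ such that

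$$
f(z)-f(\bar z)+M\|(s,s')\|\ge0
$$

whenever $\|z-\bar z\|<\epsilon$, $\|(s,s')\|<\epsilon$, $G(z)+s\le0$, and $H(z)+s'=0$.

If $G$ and $H$ are continuous, then for $z$ near $\bar z$ we may take $s=-\max\{G(z),0\}$ and $s'=-H(z)$. Since the Euclidean norm is at most the $\ell_1$ norm, calmness gives

$$
f(z)-f(\bar z)+M\sum_i\max\{G_i(z),0\}+M\sum_i|H_i(z)|\ge0\quad\text{for all $z$ near $\bar z$.} \tag{2.4}
$$

## 3. The optimality conditions for OPCC

Fix a feasible point $\bar z=(\bar x,\bar y,\bar u)$, put $\bar w=\psi(\bar z)$, and define $L,I_+,I_0$ as in section 2. For $I\subseteq\{1,\dots,q\}$, the piece $F_I$ is given by the constraints

$$
h(z)=0,\quad g(z)\le0,\qquad u_i\ge0,\ \psi_i(z)=0\ \ (i\in I),\qquad u_i=0,\ \psi_i(z)\le0\ \ (i\notin I).
$$

For $\xi\in R^l$, $\zeta\in R^d$, $\eta\in R^q$, write

$$
T(\xi,\zeta,\eta)=\sum_{k=1}^l\xi_k\nabla h_k(\bar z)+\sum_{k=1}^d\zeta_k\nabla g_k(\bar z)-\sum_{i=1}^q\eta_i\nabla\psi_i(\bar z).
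$$

Recall that $f$ is *pseudoconvex* if $\langle\nabla f(z'),z-z'\rangle\ge0$ always implies $f(z)\ge f(z')$.

**Theorem 3.1** (Ye [11, Theorem 3.2], with the sign in (c) corrected). *Let $f,g,h,\psi$ be continuously differentiable and let $\bar z$ be feasible for* (OPCC). *Conditions* (a)–(c) *below are equivalent.*

(a) *Some $\xi,\zeta,\eta,\gamma$ satisfy* (2.1) *and*

$$
0=\nabla f(\bar z)+T(\xi,\zeta,\eta)+(0,0,\gamma), \tag{3.1}
$$

$$
\zeta\ge0,\qquad\langle\zeta,g(\bar z)\rangle=0. \tag{3.2}
$$

(b) *Some $\xi,\zeta,\eta$ satisfy* (3.2) *and*

$$
0\in\nabla f(\bar z)+T(\xi,\zeta,\eta)+\{0\}\times\{0\}\times D^*_\pi N_{R^q_+}(\bar u,\bar w)(\eta).
$$

(c) *Some $\xi,\zeta,\eta,\gamma$ and $\alpha,\beta\in R^{2q}_+$ satisfy* (3.1), (3.2), (2.2), *and* (2.3).

Necessity. *Let $\bar z$ be a local solution of* (OPCC). *Assume that, for some $J\subseteq I_0$, the problems of minimizing $f$ over $F_{J\cup L}$ and over $F_{(I_0\setminus J)\cup L}$ are calm at $\bar z$. Assume also that*

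$$
\left.\begin{array}{l}
T(\xi,\zeta,\eta)+(0,0,\gamma)=0,\\
\langle\zeta,g(\bar z)\rangle=0,\quad\eta_{I_+}=0,\quad\gamma_L=0
\end{array}\right\}
\ \Longrightarrow\ \eta_{I_0}=\gamma_{I_0}=0. \tag{3.3}
$$

*Then* (a)–(c) *hold.*

Sufficiency. *Let $f$ be pseudoconvex, $g$ convex, and $\psi,h$ affine. If one of* (a)–(c) *holds, then $\bar z$ minimizes $f$ over $\bigcup_{J\subseteq I_0}F_{J\cup L}$. If moreover $I_0=\{1,\dots,q\}$, then $\bar z$ solves* (OPCC) *globally.*

*Proof.* The equivalence of (a)–(c) is immediate from Proposition 2.2.

For the other assertions, list the functions in the following table as $c_1,c_2,\dots$, and put $a_j=\nabla c_j(\bar z)$. All of them vanish at $\bar z$.

| function $c_j$ | equality type | inequality type | multiplier $\lambda_j$ |
|---|---|---|---|
| $h_k$ | all $k$ | none | $\xi_k$ |
| $g_k$ | none | $g_k(\bar z)=0$ | $\zeta_k$ |
| $\psi_i$ | $i\in L$ | $i\in I_0$ | $-\eta_i$ |
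| $-u_i$ | $i\in I_+$ | $i\in I_0$ | $-\gamma_i$ |

The multipliers missing from the table are exactly those that (a) requires to be zero. So (a) says that, for some $\lambda$,

$$
\nabla f(\bar z)+\sum_j\lambda_ja_j=0,\qquad \lambda_j\ge0\ \text{ for $j$ of inequality type.} \tag{3.4}
$$

*Necessity.* Let $M$ be a calmness constant for both pieces. Put $p_j(s)=|s|$ for $j$ of equality type and $p_j(s)=\max\{s,0\}$ for $j$ of inequality type, and define

$$
\Phi(v)=\langle\nabla f(\bar z),v\rangle+M\sum_jp_j(\langle a_j,v\rangle).
$$

*Step 1: calmness.* Let $B_1$ index the functions $\psi_i$ $(i\in J)$ and $-u_i$ $(i\in I_0\setminus J)$. Let $B_2$ index $\psi_i$ $(i\in I_0\setminus J)$ and $-u_i$ $(i\in J)$. These two index sets are disjoint. Apart from inequalities that are strict near $\bar z$, the constraints of the $k$th calm piece $(k=1,2)$ are those of the table, with the inequalities in $B_k$ made into equalities.

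Suppose that $\langle a_j,v\rangle=0$ for all $j\in B_k$. Apply (2.4) for the $k$th piece at $z=\bar z+tv$, divide by $t$, and let $t\downarrow0$. The terms with $j\in B_k$ tend to $0=p_j(0)$, so the limit is $\Phi(v)$. Thus, for $k=1,2$,

$$
\Phi(v)\ge0\quad\text{whenever }\langle a_j,v\rangle=0\text{ for all }j\in B_k. \tag{3.5}
$$

*Step 2: least squares.* Choose $\lambda$ to minimize $\|r\|^2$, where

$$
r=-\nabla f(\bar z)-\sum_j\lambda_ja_j,
$$

subject to $\lambda_j\in[-M,M]$ for equality type and $\lambda_j\in[0,M]$ for inequality type. The derivative of $\|r\|^2$ with respect to $\lambda_j$ is $-2\langle a_j,r\rangle$. Hence $\lambda_j$ is the right endpoint of its interval if $\langle a_j,r\rangle>0$, and the left endpoint if $\langle a_j,r\rangle<0$. In every case $\lambda_j\langle a_j,r\rangle=Mp_j(\langle a_j,r\rangle)$, and therefore

$$
\Phi(r)=\Big\langle\nabla f(\bar z)+\sum_j\lambda_ja_j,\ r\Big\rangle=-\|r\|^2. \tag{3.6}
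$$

*Step 3: splitting.* Let $V=\operatorname{span}\{a_j:j\in B_1\}$ and $W=\operatorname{span}\{a_j:j\notin B_1\}$. Read through the table, (3.3) implies that every relation $\sum_j\mu_ja_j=0$ has $\mu_j=0$ for $j\in B_1$. So $V\cap W=\{0\}$, and we can write $r=r_1+r_2$ with $r_1\in V^\perp$ and $r_2\in W^\perp$.

For each $j$, at least one of $\langle a_j,r_1\rangle$ and $\langle a_j,r_2\rangle$ is zero. Hence $\Phi(r)=\Phi(r_1)+\Phi(r_2)$. Both terms are nonnegative by (3.5), because $a_j\in V$ for $j\in B_1$ and $a_j\in W$ for $j\in B_2$. Now (3.6) forces $r=0$, which is (3.4).

*Sufficiency.* Let $\lambda$ satisfy (3.4), and let $z\in F_{J\cup L}$ for some $J\subseteq I_0$. Each function $\lambda_jc_j$ is convex, zero at $\bar z$, and nonpositive at $z$. Hence $\lambda_j\langle a_j,z-\bar z\rangle\le0$. Summing and using (3.4) gives $\langle\nabla f(\bar z),z-\bar z\rangle\ge0$, so $f(z)\ge f(\bar z)$. If $I_0=\{1,\dots,q\}$, the sets $F_{J\cup L}$ are all the pieces, and they cover the feasible region. $\square$

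**Remark 3.1.** Condition (c) is printed in [11] with $\gamma_i=-\alpha_i+\bar w_i\beta_i$. This forces $\gamma_{I_+}\le0$, which (a) and (b) do not require. For instance, take $q=1$, $f=-u$, and $\psi\equiv-1$, with no $g$ or $h$. At the origin all hypotheses of the necessity part hold, and (3.1) forces $\gamma=1$. Conditions (a) and (b) hold with $\eta=0$, but the printed (c) fails. The sign in (2.3) repairs this.

**Remark 3.2.** The multipliers found in Step 2 have absolute value at most the calmness constant $M$. The proof of necessity needs differentiability only at $\bar z$, and it uses (3.3) only through the condition $V\cap W=\{0\}$. Other weakenings of the independence condition are studied in [1, 6, 9].

The following example shows that calmness of just one of the two pieces would not be enough.

**Example 3.1.** In the variables $(x,u)\in R^2$, take $f=-u$, $\psi=-x$, and $h=u^2$. The origin is a solution, with $I_0=\{1\}$. Here $T(\xi,\zeta,\eta)+(0,\gamma)=(\eta,\gamma)$, so (3.3) holds. The piece $F_\emptyset$ includes the constraint $u=0$ and is therefore calm with $M=1$. Yet (3.1) forces $\gamma=1$, so (a) fails.
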